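\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title[The Finite-Horizon Dividend Barrier]{The Finite-Horizon Dividend Barrier\\ Is Not a Superposition of Smooth Functions\\ of Two Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the optimal dividend problem with capital injections over a finite horizon, for a Brownian surplus with constant drift, volatility, discount rate and proportional costs. Scaling reduces the optimal barrier to a function of three variables. We prove that this function is smooth and satisfies no algebraic partial differential equation on any open set. Consequently, neither the barrier nor the value function, with the parameters counted among its arguments, is even locally a finite superposition of $C^\infty$ functions of two variables, however these are chosen. For the barrier, nondegenerate implicit equations built from such functions are excluded too. The proof rests on a long-horizon expansion, which also gives the exact rate of convergence to the stationary barrier.
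\end{abstract}

\maketitle

\noindent\textbf{MSC2020 subject classification}: 93E20, 60G40, 35R35, 26B40, 12H05

\section{Introduction}

For a Brownian surplus and an infinite horizon, the optimal dividend problem with capital injections has an explicit solution. Dividends are paid at a constant barrier, which is the root of one elementary equation (see Shreve, Lehoczky and Gaver \cite{SLG}, and L{\o}kka and Zervos \cite{LZ}).

With a finite horizon the barrier moves. De Angelis and Ekstr\"om \cite{DE} treated the problem without injections by means of an optimal stopping problem with reflection. Ferrari and Schuhmann \cite{FS} treated the problem with injections by means of a stopping problem with absorption. For constant discounted prices they showed that the barrier is continuous and monotone and solves a nonlinear integral equation, and they expressed the value function in terms of it. Xu, Xu and Zhang \cite{XXZ} have recently added the option of raising capital early. In these works the barrier is characterized, but no formula for it is given.

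Here we show that the barrier of \cite{FS} has no formula, in a very broad sense of the word. Impossibility results of this type usually fix a class of admissible functions (see Gerhold \cite{Ge} on implied volatility, and \cite{Wi} on Witsenhausen's control problem). They leave open that one more special function would do. We admit \emph{every} $C^\infty$ function of one or two variables. This includes the Gamma and zeta functions, Bessel and parabolic cylinder functions of variable order, and any such function that may be tabulated in the future. We prove that no finite combination of them gives the barrier as a function of the horizon and the parameters, on any open set. Since scaling expresses the barrier through one smooth function of three variables, the number two is sharp.

This is the smooth form of the question in Hilbert's thirteenth problem. Hilbert \cite{Hi} observed that some analytic functions of three variables are not superpositions of analytic functions of two. Ostrowski \cite{Os} proved that $\sum_n x^n/n^z$ satisfies no algebraic partial differential equation, and hence is not a superposition of algebraic functions and analytic functions of one variable. On the other hand, Kolmogorov \cite{Ko} showed that every continuous function on a cube is a superposition of sums and continuous functions of one variable. Some regularity must therefore be required; see Vitushkin \cite{Vi} for a survey. Our result says that the obstruction of Hilbert and Ostrowski occurs in a standard problem of stochastic control.

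The obstruction comes from the absorption at the origin found in \cite{FS}. Because of it, the continuation region is a bounded interval, and the barrier approaches its limit through a discrete family of exponential modes. The $k$-th power of the slowest mode resonates with other modes at certain parameter values. These resonances put a new cotangent into the $k$-th coefficient of the expansion. An algebraic partial differential equation would force that cotangent to satisfy a linear differential relation over the earlier ones, and we show that this is impossible.

Several of our tools are classical. Laplace identities for stopping boundaries go back to McKean \cite{Mc}; see also Christensen and Fischer \cite{CF}. Long-horizon asymptotics for the American put were obtained by Chen, Cheng and Chadam \cite{CCC}. The regularity bootstrap is that of Schaeffer \cite{Sc}. The linearization of an algebraic differential equation along a series is due to Hurwitz \cite{Hu}, and its use for Dirichlet series to Ostrowski \cite{Os}.

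Section~\ref{sec:problem} recalls the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} treats the expansion and its algebraic consequences, and Section~\ref{sec:formula} treats superpositions. The parabolic estimates are proved in the Appendix.

\section{Problem Formulation}\label{sec:problem}

Let $\mu\in\R$, $\sigma,r>0$ and $\kappa>\eta>0$, and let $W$ be a Brownian motion. The surplus is
\[
X_\theta=x+\mu\theta+\sigma W_\theta-D_\theta+I_\theta .
\]
The cumulative dividend $D$ is adapted, nondecreasing and left-continuous, starts at zero, and has no jump larger than the current surplus. The injection $I$ is the least nondecreasing process that keeps $X\ge0$. We index everything by the \emph{remaining} time $T$, and set
\[
V(T,x):=\sup_D\mathbb E\Big[\int_0^T\eta e^{-r\theta}dD_\theta-\int_0^T\kappa e^{-r\theta}dI_\theta+\eta e^{-rT}X_T\Big].
\]
Write $X^0_\theta:=x+\mu\theta+\sigma W_\theta$, and let $S$ be its hitting time of zero. We use the following results from \cite[Theorems 3.2 and 4.4, and Section 5]{FS}. One has $V_x=u$, where
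\[
u(T,x):=\sup_{\tau\le T}\mathbb E\big[\eta e^{-r\tau}\one_{\{\tau<S\}}+\kappa e^{-rS}\one_{\{\tau\ge S\}}\big].
\]
The function $u\geq\eta$ is nondecreasing in $T$ and nonincreasing in $x$. It exceeds $\eta$ exactly when $x<b(T)$, where $b$ is positive, bounded, continuous and nondecreasing on $(0,\infty)$. Reflecting the surplus at $b(T-\theta)$ is optimal. Moreover,
\begin{equation}\label{eq:rep}
u(T,x)=\mathbb E\Big[\int_0^{T\wedge S}r\eta e^{-r\theta}\one_{\{X^0_\theta\ge b(T-\theta)\}}d\theta
+\kappa e^{-rS}\one_{\{S\le T\}}+\eta e^{-rT}\one_{\{S>T\}}\Big],
\end{equation}
and, for $x\ge b(T)$,
\begin{equation}\label{eq:Vabove}
V(T,x)=\eta x+\frac{\mu\eta}{r}(1-e^{-rT})-r\eta\int_0^Te^{-r\theta}b(T-\theta)\,d\theta .
\end{equation}

We remove the units by setting
\[
\nu:=r+\frac{\mu^2}{2\sigma^2},\qquad a:=\frac{\mu}{\sigma\sqrt{2\nu}},\qquad t:=\nu T,\qquad y:=\frac{\sqrt{2\nu}}{\sigma}x,\qquad q:=\frac{\kappa/\eta-1}{1-a^2}.
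\]
Then $|a|<1$ and $r=\nu(1-a^2)$. Put $w:=\nu(u-\eta)/(r\eta)$, $s:=\sqrt{2\nu}\,b/\sigma$ and $\LL:=(\partial_y+a)^2-1$. Formula \eqref{eq:rep} says that $w$ is the bounded solution of
\begin{equation}\label{eq:pde}
w_t-\LL w=-\one_{\{y<s(t)\}},\qquad w(t,0)=q,\qquad w(0,y)=0,\qquad t,y>0.
\end{equation}
In particular, $w\in W^{1,2}_{m,\mathrm{loc}}$ for all $m<\infty$, and $w$ is continuous except at $(0,0)$. It is positive in $\Omega:=\{t>0,\ 0<y<s(t)\}$ and vanishes for $y\ge s(t)$.

For $\lambda\in\mathbb C$ define the following functions, which are entire in $\lambda$:
\[
\psi_\lambda(y):=e^{ay}\,\frac{\sinh(y\sqrt{1+\lambda})}{\sqrt{1+\lambda}},\qquad \Psi_\lambda(y):=\int_0^y\psi_\lambda(\xi)\,d\xi .
\]
Let $\ell>0$ be the unique root of $\Psi_0(\ell)=q$. The function $w_\infty(y):=\Psi_0((\ell-y)^+)$ satisfies $\LL w_\infty=\one_{\{y<\ell\}}$ and $w_\infty(0)=q$. The stationary barrier is $b_\infty:=\sigma\ell/\sqrt{2\nu}$. We use $\ell$ in place of $q$, so that
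\begin{equation}\label{eq:scale}
b(T)=\frac{\sigma}{\sqrt{2\nu}}\,s(\nu T;p),\qquad p:=(a,\ell)\in\mathcal P:=(-1,1)\times(0,\infty).
\end{equation}

\section{The Main Results}\label{sec:main}

The first theorem shows that the absence of a formula is not caused by a lack of smoothness.

\begin{theorem}\label{thm:reg}
The function $s$ is $C^\infty$ on $(0,\infty)\times\mathcal P$, and each of its partial derivatives is real analytic in $t$. For every choice of the parameters there is $K>0$ such that
\[
b_\infty-b(T)\sim K\exp\Big(-\Big(r+\frac{\mu^2}{2\sigma^2}+\frac{\pi^2\sigma^2}{2b_\infty^2}\Big)T\Big),\qquad T\to\infty.
\]
\end{theorem}

An \emph{algebraic differential equation} is a nonzero polynomial relation among the independent variables, a function, and finitely many of its derivatives.

\begin{theorem}\label{thm:ind}
\begin{itemize}
\item[(i)] For almost every $(a,\ell)\in\mathcal P$, the functions
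\[
t\mapsto\partial_t^i\partial_a^j\partial_\ell^l s(t;a,\ell),\qquad i,j,l\ge0,
\]
are algebraically independent over $\R(t)$. Hence $s(t;a,\ell)$ satisfies no algebraic partial differential equation on any nonempty open set.
\item[(ii)] Fix any $a\in(-1,1)$. For all but countably many $\ell$, the functions $t\mapsto\partial_t^i\partial_\ell^l s(t;a,\ell)$, $i,l\ge0$, are algebraically independent over $\R(t)$. Hence $(t,\ell)\mapsto s(t;a,\ell)$ satisfies no algebraic partial differential equation on any nonempty open set.
\end{itemize}
\end{theorem}

A \emph{two-variable formula} on an open subset of $\R^n$ is a function obtained from the coordinates by finitely many substitutions $(f,g)\mapsto\Phi(f,g)$. Each $\Phi$ may be any $C^\infty$ function on an open subset of $\R^2$. A \emph{one-variable formula} uses only sums, products and substitutions $f\mapsto\Phi(f)$ with $\Phi\in C^\infty$.

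A function is \emph{given by} formulas of either kind if it is the first component of a smooth solution $z$ of a system
\begin{equation}\label{eq:implicit}
E_i(\,\cdot\,,z_1,\dots,z_m)=0,\qquad i=1,\dots,m,
\end{equation}
where the $E_i$ are such formulas and $\partial E/\partial z$ is invertible along the solution. Explicit formulas are a special case. The stationary barrier $b_\infty$ is given in this way by an elementary equation.

\begin{theorem}\label{thm:formula}
\begin{itemize}
\item[(i)] On no nonempty open set of $(T,\mu,\sigma,r,\eta,\kappa)$ is the barrier $b$ given by two-variable formulas.
\item[(ii)] Fix any $\mu,\sigma,r,\eta$. On no nonempty open set of $(T,\kappa)$ is $b$ given by one-variable formulas.
\item[(iii)] On no nonempty open set of $(T,x,\mu,\sigma,r,\eta,\kappa)$ is $V$ a two-variable formula.
\end{itemize}
\end{theorem}

\begin{remark}
By \eqref{eq:scale}, part (i) fails once functions of three variables are admitted, and part (ii) fails once functions of two variables are. The theorem does not exclude infinite series, definite integrals or integral equations. We do not know whether the barrier satisfies an algebraic ordinary differential equation for some of the exceptional values of $\ell$ in Theorem~\ref{thm:ind}(ii).
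\end{remark}

\section{On the Proofs of Theorems \ref{thm:reg} and \ref{thm:ind}}\label{sec:proof}

Throughout, $c$ and $C$ are positive constants that may change from line to line and are locally uniform in $p$. We write
\[
\delta:=s-\ell,\qquad \omega:=\pi^2/\ell^2,\qquad\gamma:=1+\omega,\qquad L(t):=\log(e/t)\quad(t\le1).
\]

\subsection{Preliminary Estimates and a Laplace Identity}

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] $-Ce^{-\varepsilon t}\le\delta(t)\le0$ for some $\varepsilon\in(0,1)$, locally uniformly in $p$.
\item[(ii)] For $\operatorname{Re}\lambda>0$,
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-\lambda t}\,\Psi_\lambda(s(t))\,dt=\frac{\Psi_0(\ell)}{\lambda}.
\end{equation}
\item[(iii)] $c\sqrt t\le s(t)\le C\sqrt t\,L(t)$ for $t\le1$.
\item[(iv)] $s$ is locally Lipschitz, with $0\le s'\le1+s/(2t)$. In $\Omega$ one has $0\le w_t\le(1+y/(2t))|w_y|$.
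\end{itemize}
\end{lemma}

\begin{proof}
We use the following comparison. Let $g_1,g_2\ge0$ be bounded, with $(\partial_t-\LL)g_1\le-1$ on $\{g_1>0\}$ and $(\partial_t-\LL)g_2\ge-1$ everywhere. If $g_1\le g_2$ on the parabolic boundary away from $(0,0)$, then $g_1\le g_2$. This is the maximum principle on $\{g_1>g_2\}$.

(i) Comparison gives $v:=w_\infty-w\ge0$, so $s\le\ell$. Hence $v_t-\LL v\le0$, and so $v\le qe^{-(1-a^2)t}$. The claim follows from $v(t,s(t))=\Psi_0(|\delta(t)|)\ge c\,\delta(t)^2$.

(ii) The function $\psi_\lambda$ is an eigenfunction of the formal adjoint of $\LL$ with eigenvalue $\lambda$, and $\psi_\lambda(0)=0$, $\psi_\lambda'(0)=1$. So the bounded function $M_\lambda(t):=\int_0^\infty w\psi_\lambda\,dy$ satisfies
\begin{equation}\label{eq:moment}
M_\lambda'=\lambda M_\lambda+q-\Psi_\lambda(s),\qquad M_\lambda(0)=0.
\end{equation}
Multiply by $e^{-\lambda t}$ and integrate.

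(iii) Take $\lambda=1/t$ in \eqref{eq:laplace}. Since $s$ is nondecreasing, $\Psi_\lambda(s(t))\le eq$. Thus $\cosh(s(t)\sqrt{1+1/t})\le C/t$, which gives the upper bound. The diffusion with generator $\partial_y^2+2a\partial_y$, started at $\sqrt t$, hits zero by time $t\le1$ with probability at least $c$. By \eqref{eq:pde}, $w(t,\sqrt t)\ge cqe^{-t}-t$, which is positive for small $t$. This and monotonicity give the lower bound.

(iv) For $k>1$ let $g(t,y):=w(k^2t,\,ky+2k(k-1)t)$. On $\{g>0\}$,
\[
g_t-\LL g=2k(k-1)(1+a)w_y-(k^2-1)(1-a^2)w-k^2\le-1,
\]
because $w_y\le0$. Comparison gives $g\le w$, and hence $s(k^2t)\le ks(t)+2k(k-1)t$. Let $k\downarrow1$ in these two inequalities.
\end{proof}

The next result is proved in the Appendix. Its main difficulty is the singular start of the free boundary at $t=0$.

\begin{proposition}\label{prop:smooth}
The function $s$ is $C^\infty$ in $(t,p)$, and $w$ is $C^\infty$ in $(t,y,p)$ on $\{t>0,\ 0\le y\le s(t;p)\}$. Every partial derivative of $s$ is real analytic in $t$. For $t\geq1$ it is $O(e^{\epsilon t})$ for every $\epsilon>0$, locally uniformly in $p$.
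\end{proposition}

We will often use the following \emph{interpolation principle}. Suppose that all derivatives of $R(t,p)$ are $O(e^{\epsilon t})$ for every $\epsilon>0$, and that $R=O(e^{-\Lambda t})$, uniformly for $p$ in a ball $B$. Then every derivative of $R$ is $O(e^{-\Lambda' t})$ for all $\Lambda'<\Lambda$. This follows from the inequality $\|R\|_{C^n}\le C\|R\|_{C^0}^{1-n/N}\|R\|_{C^N}^{n/N}$ on $[t,t+1]\times B$, with $N$ large. The same holds for derivatives in $t$ alone.

\subsection{The Long-Horizon Expansion}

For $k\ge2$ put
\[
\zeta_k:=\sqrt{k\gamma-1},\qquad m_k:=\zeta_k\cot(\ell\zeta_k).
\]
The poles of $m_k$ are the resonances $k\gamma=1+n^2\omega$, $n\in\mathbb N$. They do not occur when $\omega$ is irrational. Define the formal series $G(Z)=Z+\sum_{k\ge2}c_kZ^k$ by
\begin{equation}\label{eq:rec}
[Z^k]\int_0^{G(Z)}e^{a\xi}\Big(\cos(\zeta_k\xi)+m_k\frac{\sin(\zeta_k\xi)}{\zeta_k}\Big)d\xi=0,\qquad k\ge2,
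\end{equation}
where $[Z^k]$ extracts the coefficient of $Z^k$. The $k$-th equation determines $c_k$ from the preceding coefficients. For example, $c_2=-(a+m_2)/2$.

For integers $n\ge j\ge1$ let $\gamma_{jn}:=j+n\omega$. These numbers are distinct when $\omega$ is irrational, and $\gamma_{kk}=k\gamma$.

\begin{proposition}\label{prop:exp}
Let $\omega$ be irrational at $p_0\in\mathcal P$. There are germs $A_{jn}$ of smooth functions at $p_0$ with the following property. If $\Lambda>0$ differs from all $\gamma_{jn}(p_0)$, then
\begin{equation}\label{eq:exp}
\delta(t;p)=\sum_{\gamma_{jn}(p_0)<\Lambda}A_{jn}(p)\,e^{-\gamma_{jn}(p)t}+O(e^{-\Lambda t}),\qquad t\to\infty,
\end{equation}
uniformly for $p$ near $p_0$. Every derivative of the remainder in $(t,p)$ is also $O(e^{-\Lambda t})$. Moreover, $A:=A_{11}<0$ and $A_{kk}=c_kA^k$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} We prove \eqref{eq:exp} with bounded coefficients and without derivatives. By Lemma~\ref{lem:basic}(i) it holds for orders below $\varepsilon$, with an empty sum. Suppose that it holds for orders below $\Lambda_0$. Since $\delta=O(e^{-\varepsilon t})$, each power $\delta^i$ with $i\ge2$ then has an expansion for orders below $\Lambda_0+\varepsilon$. That expansion involves only pairs $(j,n)$ with $j\ge i$.

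Denote Laplace transforms by hats, and take $N$ with $N\varepsilon>\Lambda_0$. Taylor's formula in \eqref{eq:laplace} gives
\begin{equation}\label{eq:boot}
\psi_\lambda(\ell)\,\widehat\delta(\lambda)=\frac{\Psi_0(\ell)-\Psi_\lambda(\ell)}{\lambda}-\sum_{i=2}^N\frac{\psi_\lambda^{(i-1)}(\ell)}{i!}\,\widehat{\delta^i}(\lambda)-R_N(\lambda).
\end{equation}
On $\operatorname{Re}\lambda>-\Lambda_0-\varepsilon$, the function $R_N$ is holomorphic and bounded by $C\max_{[0,\ell]}|\psi_\lambda^{(N)}|$.

The zeros of $\lambda\mapsto\psi_\lambda(\ell)$ are simple, and they are the points $-\gamma_{1,n^2}$. In any bounded set, and for $p$ close enough to $p_0$, they stay away from the poles of the $\widehat{\delta^i}$, $i\geq2$. Fix $\Lambda<\Lambda_0+\varepsilon$ different from all $\gamma_{jn}(p_0)$. Then \eqref{eq:boot} continues $\widehat\delta$ to $\operatorname{Re}\lambda\ge-\Lambda$, with at most simple poles at the points $-\gamma_{jn}$. In vertical strips, for large $|\operatorname{Im}\lambda|$,
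\[
\max_{[0,\ell]}|\psi_\lambda^{(i)}|\le C|\lambda|^{i/2}|\psi_\lambda(\ell)|,
\]
so the continuation grows at most polynomially. All these bounds are uniform near $p_0$.

Let $\chi(t):=t^{M-1}e^{-Bt}/(M-1)!$, with $B>\Lambda$ and $M$ large. The transform $\widehat\delta(\lambda)(\lambda+B)^{-M}$ of $\chi*\delta$ is integrable at infinity on vertical lines. Moving the inversion contour to $\operatorname{Re}\lambda=-\Lambda$ gives an expansion of $\chi*\delta$ of order $\Lambda$. By interpolation in $t$ we may apply $(\partial_t+B)^M$ to it, with an arbitrarily small loss in the exponent. Since $(\partial_t+B)^M(\chi*\delta)=\delta$, this proves \eqref{eq:exp} for orders below $\Lambda_0+\varepsilon$, and completes the induction.

\smallskip
\textbf{Step 2.} We show that the coefficients are smooth, in the order of their exponents at $p_0$. After the terms already treated are subtracted from $\delta$, what remains is
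\[
R(t)=A_{jn}e^{-\gamma_{jn}t}+O(e^{-(\gamma_{jn}+c)t}).
\]
Thus $e^{\gamma_{jn}}R(t+1)-R(t)=O(e^{-(\gamma_{jn}+c)t})$. By interpolation, its $p$-derivatives obey the same bound with a smaller $c$, on a small ball about $p_0$. Hence $e^{\gamma_{jn}t}R(t)$ converges to $A_{jn}$ in $C^\infty$ as $t\to\infty$ through the integers. A further application of the interpolation principle, starting from a slightly larger $\Lambda$, bounds the derivatives of the remainder in \eqref{eq:exp}.

\smallskip
\textbf{Step 3.} A sum of pairs $(j,n)$ with $n\ge j$ is diagonal only if each summand is diagonal. So, with $\widetilde G(Z):=\sum_kA_{kk}Z^k$, the residue of $\widehat{\delta^i}$ at $-k\gamma$ is $[Z^k]\widetilde G^i$. Taking residues in \eqref{eq:boot} gives
\[
[Z^k]\,\Psi_{-k\gamma}\big(\ell+\widetilde G(Z)\big)=0,\qquad k\ge2.
\]
After division by $\psi_{-k\gamma}(\ell)$, this is \eqref{eq:rec} for $\widetilde G$. Therefore $\widetilde G(Z)=G(AZ)$.

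\smallskip
\textbf{Step 4.} We have $A\le0$, and it remains to exclude $A=0$. The function $v=w_\infty-w\geq0$ solves $v_t=\LL v$ in $\Omega$. For small $t$ we have $s(t)<\ell$, so $v$ is positive near the free boundary. By the strong maximum principle, $v>0$ in $\Omega$. Given $y_1\in(0,\ell)$, set
\[
J(t):=\int_0^{y_1}v(t,y)\,e^{ay}\sin(\pi y/y_1)\,dy .
\]
Once $s(t)>y_1$, we have $J>0$, and integration by parts gives $J'\ge-(1+\pi^2/y_1^2)J$. On the other hand, \eqref{eq:moment} with $\lambda=0$ gives
\[
J(t)\le C\int_0^\ell v\psi_0\,dy=C\int_t^\infty\big(\Psi_0(\ell)-\Psi_0(s(\theta))\big)d\theta\le C\int_t^\infty|\delta(\theta)|\,d\theta .
\]
Since $y_1$ can be arbitrarily close to $\ell$, the function $\delta$ is not $O(e^{-\Lambda t})$ for any $\Lambda>\gamma$. Hence $A\ne0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:reg}}]
The regularity is Proposition~\ref{prop:smooth}. For orders below $\min(2\gamma,1+4\omega)$, the only pole met in Step 1 is $-\gamma$. Neither that part of Step 1 nor Step 4 uses the irrationality of $\omega$. Thus $\delta(t)\sim Ae^{-\gamma t}$ with $A<0$ for every $p$. Now use \eqref{eq:scale}.
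\end{proof}

\subsection{The Formal Series Satisfies No Equation}

Consider the fields of meromorphic functions
\[
\F_1:=\R(a,\ell),\qquad\F_k:=\F_{k-1}(m_k),\qquad\F:=\bigcup_k\F_k .
\]

\begin{lemma}\label{lem:m}
Each $\F_k$ is stable under $\partial_a$ and $\partial_\ell$, and $m_k$ is transcendental over $\F_{k-1}$. The derivative $\partial_\ell^lm_k$ is a polynomial in $m_k$ over $\R(\ell)$ of degree exactly $l+1$.
\end{lemma}

\begin{proof}
Put $\varphi_k:=\ell\zeta_k=\sqrt{(k-1)\ell^2+k\pi^2}$. Then $\varphi_k'=(k-1)/\zeta_k$, and therefore
\[
\partial_\ell m_k=\frac{(\zeta_k^2)'}{2\zeta_k^2}\,m_k-(k-1)\Big(1+\frac{m_k^2}{\zeta_k^2}\Big).
\]
Since $\zeta_k^2\in\R(\ell)$, this proves the first and last assertions.

Ax's theorem \cite{Ax} states that if holomorphic germs $f_1,\dots,f_n$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+1$ over $\mathbb C$. The functions $2\mathrm i\varphi_k$ satisfy the hypothesis, because $\varphi_k$ is the only one that branches at $\ell=\mathrm i\pi\sqrt{k/(k-1)}$. They are algebraic over $\mathbb C(\ell)$, so their exponentials are algebraically independent over $\mathbb C(\ell)$. The same then holds for
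\[
m_k=\mathrm i\zeta_k\,\frac{e^{2\mathrm i\varphi_k}+1}{e^{2\mathrm i\varphi_k}-1},\qquad k\ge2.
\]
Adjoining the independent variable $a$ preserves this.
\end{proof}

\begin{lemma}\label{lem:c}
One has $c_k=f_k+g_km_k$ with $f_k,g_k\in\F_{k-1}$. Here $g_2=-1/2$ and
\begin{equation}\label{eq:g}
g_k+m_{k-1}g_{k-1}\in\F_{k-2},\qquad k\ge3.
\end{equation}
Moreover, $g_k$ is a polynomial in $a$ of degree exactly $k-2$.
\end{lemma}

\begin{proof}
The decomposition follows from \eqref{eq:rec} by induction, with
\[
g_k=-[Z^k]\int_0^{G}e^{a\xi}\frac{\sin(\zeta_k\xi)}{\zeta_k}\,d\xi=-[Z^k]\Big(\frac{G^2}{2}+\frac{aG^3}{3}+\cdots\Big).
\]
For $k\ge3$ this is $-c_{k-1}$ plus a polynomial over $\F_1$ in $c_2,\dots,c_{k-2}$, which gives \eqref{eq:g}.

By the same induction, $c_k$ and $g_k$ are polynomials in $a$ of degrees at most $k-1$ and $k-2$. So $aG(Z/a)$ has a coefficientwise limit $\bar G$ as $a\to\infty$. In the limit, \eqref{eq:rec} becomes $[Z^k](e^{\bar G}-1)=0$ for $k\geq2$, whence $\bar G=\log(1+Z)$. The coefficient of $a^{k-2}$ in $g_k$ is therefore
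\[
-[Z^k]\int_0^{\bar G}\xi e^\xi\,d\xi=-[Z^k]\int_0^Z\log(1+z)\,dz=\frac{(-1)^{k-1}}{k(k-1)}\ne0.\qedhere
\]
\end{proof}

For $\beta=(i,j,l)$ write $\mathcal D^\beta:=(Z\partial_Z)^i\partial_a^j\partial_\ell^l$.

\begin{proposition}\label{prop:alg}
The series $\mathcal D^\beta G$, $\beta\in\mathbb N_0^3$, are algebraically independent over $\F$. If $a$ is given any fixed real value, those with $j=0$ are algebraically independent over $\R(\ell,m_2,m_3,\dots)$.
\end{proposition}

\begin{proof}
Suppose that a nonzero polynomial $Q$ over $\F$ vanishes at $(\mathcal D^\beta G)_{|\beta|\le n}$. Choose $Q$ of least total degree, and write this relation as $Q[G]=0$. If $Q_\beta$ denote the partial derivatives of $Q$, then the series $Q_\beta[G]$ are not all zero. Let $e$ be their least order in $Z$, and put $q_\beta:=[Z^e]Q_\beta[G]$. Choose $k_0>e$ such that $\F_{k_0}$ contains all $q_\beta$ and all coefficients of $Q$.

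For $k>k_0$ let $G_{<k}$ be the part of $G$ of degree less than $k$. Taylor's formula gives
\[
0=Q[G_{<k}]+\sum_\beta Q_\beta[G]\,\mathcal D^\beta(G-G_{<k})+O(Z^{2k}).
\]
The coefficient of $Z^{k+e}$ yields
\begin{equation}\label{eq:linear}
\mathcal M_kc_k\in\F_{k-1},\qquad\text{where }\ \mathcal M_k:=\sum_{\beta=(i,j,l)}q_\beta\,k^i\,\partial_a^j\partial_\ell^l .
\end{equation}
The operator $\mathcal M_k$ is nonzero for all but finitely many $k$. Fix such a $k>k_0+n$. Let $l_0$ be the order of $\mathcal M_k$ in $\partial_\ell$, and let $\mathcal N\partial_\ell^{l_0}$ be the corresponding part. Thus $\mathcal N$ is a nonzero operator in $\partial_a$ alone, of order at most $n$, with coefficients in $\F_{k_0}$.

By Lemmas~\ref{lem:m} and \ref{lem:c}, $\mathcal M_kc_k$ is a polynomial in $m_k$ over $\F_{k-1}$. Its coefficient of $m_k^{l_0+1}$ is a nonzero multiple of $\mathcal Ng_k$. Since $m_k$ is transcendental over $\F_{k-1}$, relation \eqref{eq:linear} forces
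\[
\mathcal Ng_k=0.
\]
Now suppose that $\mathcal Ng_j=0$ for some $j\ge k_0+2$. The operator $\mathcal N$ preserves $\F_{j-2}$ and commutes with multiplication by $m_{j-1}$. So \eqref{eq:g} gives $m_{j-1}\mathcal Ng_{j-1}\in\F_{j-2}$, and hence $\mathcal Ng_{j-1}=0$.

Thus $\mathcal N$ annihilates $g_{k_0+1},\dots,g_k$. These are more than $n$ polynomials in $a$ of distinct degrees, so they are linearly independent over the constants of $\partial_a$. A nonzero linear differential operator of order at most $n$ cannot have that many independent solutions. This proves the first assertion.

If $a$ is fixed, the same argument gives $\mathcal Ng_k=0$, where $\mathcal N$ is now multiplication by a nonzero function. But $g_2=-1/2$, relation \eqref{eq:g} and Lemma~\ref{lem:m} show inductively that $g_k\ne0$ for this value of $a$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ind}}]
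Call $p$ \emph{good} if $\omega$ is irrational and the series $\mathcal D^\beta G(\,\cdot\,;p)\in\R[[Z]]$ are algebraically independent over $\R$. By Proposition~\ref{prop:alg}, any finite set of monomials in the $\mathcal D^\beta G$ is linearly independent over $\F$. Some maximal minor of their matrix of coefficients is therefore a nonzero meromorphic function of $p$. There are countably many such sets, so almost every $p$ is good.

Let $p$ be good, and suppose that $P\big(t,(\partial^\beta s(t;p))_{|\beta|\le n}\big)=0$ on an interval, for a nonzero real polynomial $P$. By analyticity, the relation holds for all $t>0$. By Proposition~\ref{prop:exp}, each $\partial^\beta s(\,\cdot\,;p)$ has an asymptotic expansion in $1$ and the functions $e^{-\gamma_{jn}t}$, with coefficients in $\R[t]$. Such expansions are unique, so they satisfy the relation formally.

Discarding all terms with $n>j$ is a ring homomorphism. Hence the relation also holds for the derivatives of the formal expression
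\[
\ell+G\big(A(p)e^{-\gamma t};p\big).
\]
With $Z=Ae^{-\gamma t}$, it is an identity in $\R[t][[Z]]$. By the chain rule, these derivatives are obtained from $(\mathcal D^\beta G)_{|\beta|\le n}$ by an affine map with coefficients in $\R[t]$. That map is invertible for each real $t$, because $(t,p)\mapsto(\log|A(p)|-\gamma t,\,p)$ is a local diffeomorphism. Give $t$ a value at which $P(t,\cdot)\ne0$. We obtain a nontrivial relation among the $\mathcal D^\beta G(\,\cdot\,;p)$, which contradicts the choice of $p$.

An algebraic partial differential equation on an open set would give such a polynomial $P$ at some good $p$. This proves (i). For (ii), fix $a$ and use the second assertion of Proposition~\ref{prop:alg}. The minors are then nonzero meromorphic functions of $\ell$ alone, so they have countably many zeros in all.
\end{proof}

\section{From Differential Equations to Formulas}\label{sec:formula}

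We now apply the classical counting argument (see \cite{Hi,Os,Vi}). A function of three variables has more derivatives than finitely many functions of two variables can supply.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:formula}}]
(i) Suppose that $b$ is given by two-variable formulas near some point. Freeze $\sigma,\nu,\eta$ at their values there, and substitute
\begin{equation}\label{eq:slice}
T=t/\nu,\qquad\mu=a\sigma\sqrt{2\nu},\qquad r=\nu(1-a^2),\qquad\kappa=\eta\big(1+(1-a^2)\Psi_0(\ell)\big).
\end{equation}
These are smooth functions of at most two of the variables $t,a,\ell$. So, on an open set, $s$ is the first component of a solution of a system \eqref{eq:implicit}.

Let $N$ be the number of substitutions in that system. By the chain rule and implicit differentiation, the derivatives of $s$ of orders $1,\dots,n$ are fixed rational functions of the derivatives, up to order $n$, of the $N$ functions $\Phi$. The denominators are powers of $\det(\partial E/\partial z)$. We thus have $\binom{n+3}{3}-1$ rational functions of at most $N\binom{n+2}{2}$ quantities. For large $n$ the first number is the greater, so they satisfy a nonzero polynomial identity. This contradicts Theorem~\ref{thm:ind}(i).

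(ii) Now $a$ is fixed, and $\kappa$ is a smooth function of $\ell$ alone. Each substitution, sum or product contributes at most $n+2$ quantities. There are $\binom{n+2}{2}-1$ derivatives of $s$ in $(t,\ell)$ of orders $1,\dots,n$. For large $n$ we obtain a contradiction to Theorem~\ref{thm:ind}(ii).

(iii) By the chain rule, a partial derivative of a two-variable formula is again such a formula. Suppose that $V$ is a two-variable formula on an open set. After shrinking the set, we may assume that either $x>b$ or $x<b$ throughout. In the first case, \eqref{eq:Vabove} gives
\[
b=x+\frac{\mu\eta-V_T-rV}{r\eta},
\]
which contradicts (i).

In the second case, $V_x=u$ and \eqref{eq:slice} show that $w$ is a two-variable formula in $(t,y,a,\ell)$ on an open set where $0<y<s$. On the free boundary $w_y=0$ and $w_{yy}=1$ (Lemma~\ref{lem:collar}). Differentiating the first identity repeatedly shows that, for $1\le|\beta|\le n$,
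\[
\partial^\beta s=P_\beta[w]\big|_{y=s},
\]
where $P_\beta[w]$ is a fixed polynomial in the derivatives of $w$ of order at most $n+1$.

For large $n$, the count in (i) gives a nonzero polynomial relation among the $P_\beta[w]$ on our open set. Every derivative of $e^{ay+t}w$ solves a heat equation with analytic right-hand side in $\Omega$, and so is analytic in $y$. The relation therefore extends along the $y$-direction to $y=s$. There it becomes an algebraic partial differential equation for $s$, which contradicts Theorem~\ref{thm:ind}(i).
\end{proof}

\appendix

\section{Regularity of the Free Boundary}

We use the Harnack inequality and the $W^{1,2}_m$ and Schauder estimates for linear parabolic equations; see \cite{Li}.

\subsection{Estimates near the Free Boundary}

\begin{lemma}\label{lem:collar}
For a sufficiently small $c_0>0$, set $\rho(t):=c_0\sqrt t/L(t)$ for $t\le1$ and $\rho(t):=c_0$ for $t\ge1$. Then $\rho\le s/8$, the function $s$ is smooth in $t>0$, and $w$ is smooth in $\Omega$ up to the free boundary. For $i,j\geq0$,
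\[
|s^{(i+1)}|\le C_i\,\rho^{-1-2i},\qquad|\partial_t^i\partial_y^jw|\le C_{ij}\,\rho^{2-2i-j}\quad\text{in the collar }\{s-\rho\le y\le s\}.
\]
On $y=s(t)$ one has $w=w_y=w_t=0$, $w_{yy}=1$ and $s'=-w_{ty}$. All constants are locally uniform in $p$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic} we can choose $c_0$ so that $\rho\le s/8$, $8\rho^2\le t$, and
\[
\rho(t_0)\big(1+s(t)/t\big)\le1/4\qquad\text{whenever }|t-t_0|\le4\rho(t_0)^2 .
\]
Fix $t_0$, write $\rho=\rho(t_0)$, and define on $[-4,4]^2$
\[
\bar w(t,y):=\rho^{-2}w(t_0+\rho^2t,\,s(t_0)+\rho y).
\]
This nonnegative function solves \eqref{eq:pde}, without the side conditions, for the operator $\bar\LL:=(\partial_y+\rho a)^2-\rho^2$. Its free boundary $\bar s$ has Lipschitz constant at most $1/4$, and $\bar s(0)=0$. Since $\bar w(3,\bar s(3))=0$, the Harnack inequality bounds $\bar w$ on $[-3,2]\times[-3,3]$. Interior estimates then bound $\bar w_y$ in a H\"older norm on smaller rectangles, and $\bar w_y=0$ on the free boundary.

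By Lemma~\ref{lem:basic}(iv), $0\le\bar w_t\le|\bar w_y|$. Hence $H(t,\xi):=\bar w_t(t,\bar s(t)+\xi)$ is bounded for $|t|\le1$, $-2\le\xi<0$, and vanishes continuously at $\xi=0$. It solves
\[
H_t=\bar\LL H+\bar s'H_\xi .
\]
The $W^{1,2}_m$ estimates make $H_\xi$ H\"older continuous up to $\xi=0$. The equation for $\bar w$ shows that $\bar w_{yy}\to1$ at the free boundary. Integrate the identity
\[
\frac{d}{dt}\,\bar w_y(t,\bar s(t)+\xi)=H_\xi+\bar s'\,\bar w_{yy}
\]
in time, and let $\xi\uparrow0$. This gives $\bar s'=-H_\xi(\,\cdot\,,0)$.

We now bootstrap as in \cite{Sc}. If $\bar s'\in C^{(k+\alpha)/2}$, with $0<\alpha<1$, then the Schauder estimates give $H\in C^{(k+2+\alpha)/2,\,k+2+\alpha}$, and so $\bar s'\in C^{(k+1+\alpha)/2}$. Thus all derivatives of $\bar s$ and $H$ are bounded near $t=0$, for $-1\le\xi\le0$, independently of $t_0$. The equation $\bar\LL\bar w=1+\bar w_t$ bounds those of $\bar w$. Scaling back gives the result.
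\end{proof}

Outside the collar, linear theory applies up to $y=0$. So all $(t,y)$-derivatives of $w$ are bounded on $\Omega\cap\{t\ge t_0\}$ for each $t_0>0$, locally uniformly in $p$.

\subsection{Proof of Proposition \ref{prop:smooth}}

The function $Y:=e^{ay+t}w/q$ solves
\begin{equation}\label{eq:Y}
Y_t-Y_{yy}=-F_p\one_{\{Y>0\}},\qquad Y(t,0)=e^t,\qquad F_p:=e^{ay+t}/q .
\end{equation}
The parameters now enter only through the smooth positive function $F_p$. In Steps 1--3 we take $t\le1$, fix $N$, and approximate the solution at $p+h$ by an expansion in $h\in\R^2$. Constants may depend on $N$, but not on $h$.

\smallskip
\textbf{Step 1: the formal expansion.} Say that a function of $t$, or a function on the collar at the parameter $p$, has \emph{weight} $m$ if each derivative $\partial_t^i\partial_y^j$ of it is bounded by $CL^Ct^{(m-2i-j)/2}$, where $C$ depends on $i,j$. By Lemma~\ref{lem:collar}, $Y_0:=Y(\,\cdot\,;p)$ has weight $2$.

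For multi-indices $1\le|\alpha|\le N$ we construct functions $Y_\alpha$ on $\Omega$ of weight $2$, and $s_\alpha$ of weight $1$. We put
\[
\widetilde s:=s+\sum_{1\le|\alpha|\le N}h^\alpha s_\alpha,\qquad\widetilde Y:=\sum_{|\alpha|\le N}h^\alpha Y_\alpha .
\]
We require that the formal Taylor expansions in $h$ of $\widetilde Y(t,\widetilde s)$ and $\widetilde Y_y(t,\widetilde s)$ vanish through order $N$. At $y=s$ we have $Y_0=\partial_yY_0=0$ and $\partial_y^2Y_0=F_p$. So the conditions of order $\alpha$ read
\[
Y_\alpha(t,s)=B_\alpha(t),\qquad F_p(t,s)\,s_\alpha=-\partial_yY_\alpha(t,s)+B^*_\alpha(t).
\]
Here $B_\alpha$ and $B^*_\alpha$ involve only terms of lower order in $h$. The first is a linear combination of products of $\partial_y^jY_{\alpha'}(t,s)$ with $j$ factors $s_{\alpha''}$, and so has weight $2$. The second has one more $y$-derivative in each term, and so has weight $1$.

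Let $Y_\alpha$ solve $(\partial_t-\partial_y^2)Y_\alpha=-\partial_p^\alpha F_p/\alpha!$ in $\Omega$, with data $0$ at $y=0$ and $B_\alpha$ at $y=s$. To obtain it, start at a time $t_0>0$ from the linear interpolation of these data, and let $t_0\downarrow0$. The maximum principle gives convergence, and the bound
\begin{equation}\label{eq:Yalpha}
|Y_\alpha|\le CtL^C\qquad\text{in }\Omega\cap\{t\le1\}.
\end{equation}
The Schauder estimates at scale $\rho$ then show that $Y_\alpha$ has weight $2$. The second condition defines $s_\alpha$, with weight $1$.

\smallskip
\textbf{Step 2: an approximate solution.} Let $h$ be small and $t_h:=|h|^{8N}\le t\le1$. In this range $L(t)\le C\log(1/|h|)$, so $|h|L^C\to0$ uniformly as $h\to0$. In particular $|\widetilde s-s|\le C|h|L^C\rho=o(\rho)$.

Extend each $Y_\alpha$, including $Y_0$, to $y>s(t)$ by its Taylor polynomial in $y$ of degree $N+3$. Taylor's formula and the weight bounds give
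\begin{equation}\label{eq:res}
|\widetilde Y_t-\widetilde Y_{yy}+F_{p+h}|\le C|h|^{N+1}L^C\le C|h|^N,\qquad0<y<\widetilde s .
\end{equation}
For $e_j(t):=\partial_y^j\widetilde Y(t,\widetilde s(t))$ they also give
\[
|e_j|+t|e_j'|\le C|h|^{N+1}L^Ct^{1-j/2},\qquad j=0,1.
\]
Subtract from $\widetilde Y$ the function $\phi((y-\widetilde s)/\rho)\,(e_0+e_1(y-\widetilde s))$, where $\phi\in C_c^\infty(-1,1)$ equals $1$ near zero. Then \eqref{eq:res} still holds, and now $\widetilde Y=\widetilde Y_y=0$ at $y=\widetilde s$.

This function is positive for $y<\widetilde s$. Indeed, by Lemma~\ref{lem:collar} there is a fixed small $c_1>0$ such that $\partial_y^2Y_0\ge c$ for $|y-s|\le c_1\rho$. The same holds for $\widetilde Y$ when $h$ is small, which gives positivity in that range. For $y\le s-c_1\rho$ we have $Y_0\ge c\rho^2$, since $w$ is nonincreasing in $y$, while $\widetilde Y-Y_0=o(\rho^2)$ by \eqref{eq:Yalpha}.

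Extend $\widetilde Y$ by zero for $y>\widetilde s$. It then solves \eqref{eq:Y} with parameter $p+h$, up to an error $O(|h|^N)$ of bounded support in the equation.

\smallskip
\textbf{Step 3: smoothness for $t<1$.} Let $E:=Y(\,\cdot\,;p+h)-\widetilde Y$. Since $\one_{\{Y>0\}}$ is nondecreasing in $Y$, multiplying the equation for $E$ by $E$ and integrating gives
\[
\frac{d}{dt}\|E\|^2_{L^2}\le C|h|^N\|E\|_{L^2}.
\]
At time $t_h$, the function $E$ is bounded and supported in an interval of length $C\sqrt{t_h}\,L(t_h)$. Therefore $\|E(t)\|_{L^2}\le C|h|^N$ for $t_h\le t\le1$.

Let $t$ range over a compact interval $\mathcal I\subset(0,1)$. Each of the two solutions is at least $c$ times the squared distance to its free boundary, on the side where it is positive. Integrating between the two boundaries gives
\[
|s(t;p+h)-\widetilde s(t)|\le C|h|^{2N/5}.
\]
Consider the map that sends $p$ to the pair of functions $s(t;p)$ and $Y(t,\xi s(t;p);p)$, in $L^2(\mathcal I)\times L^2(\mathcal I\times(0,1))$. By these estimates, its value at $p+h$ is within $C|h|^{2N/5}$ of a polynomial in $h$ of degree $N$. Its differences of order $N+1$ are thus $O(|h|^{2N/5})$, locally uniformly in $p$.

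By Marchaud's characterization of H\"older classes through differences \cite[Chapter 2]{DL}, the map has bounded derivatives of every order below $2N/5$ in each parameter. As $N$ is arbitrary, all pure derivatives in $a$ and $\ell$ are locally square integrable. So are those in $t$ and $\xi$, by Lemma~\ref{lem:collar}. Pure derivatives of all orders control the mixed ones, by the ellipticity of $\sum_i\partial_i^{2n}$. Hence $s$ and $Y(t,\xi s)$ are jointly smooth for $t<1$.

\smallskip
\textbf{Step 4: later times.} Fix $t_0\in(0,1)$. Introduce the time $\theta:=\int_{t_0}^ts^{-2}dt'$ and the function $H(\theta,\xi):=w_t(t,\xi s(t))$, $0\le\xi\le1$. By Lemma~\ref{lem:collar},
\begin{equation}\label{eq:semi}
\begin{aligned}
H_\theta&=H_{\xi\xi}+\big(2as-\xi H_\xi(\theta,1)\big)H_\xi-(1-a^2)s^2H,\qquad H(\theta,0)=H(\theta,1)=0,\\
s_\theta&=-sH_\xi(\theta,1),\qquad t_\theta=s^2 .
\end{aligned}
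\end{equation}
This is a semilinear equation in $\mathcal X:=L^2(0,1)\times\R^2$ with a sectorial principal part. Its nonlinearity is a continuous polynomial map from $\mathcal X^{7/8}\times\R$ to $\mathcal X$, where $\mathcal X^{7/8}$ is the fractional power space, because $H^{7/4}(0,1)\subset C^1[0,1]$.

For a semilinear equation with sectorial principal part and analytic nonlinearity, the solution is jointly analytic in the time $\theta>0$, the initial value and the parameter \cite[Section 3.4]{He}. Since $t_\theta>0$, we may use $t$ in place of $\theta$. By Step 3 the initial value is a smooth function of $p$. Hence $s$ is smooth in $(t,p)$ for $t>t_0$, and all its derivatives are analytic in $t$. The joint smoothness of $w$ follows from that of $H$, by solving $\LL w=1+w_t$ with zero Cauchy data at $y=s$.

It remains to bound the growth. By Lemmas~\ref{lem:basic}(i) and \ref{lem:collar} and interpolation, $(H,s)\to(0,\ell)$ in every $C^n$ norm as $\theta\to\infty$, locally uniformly in $p$. At that limit, the linearization of the first two equations of \eqref{eq:semi} is triangular. Its spectrum consists of $0$ and the numbers $-\ell^2(1+n^2\omega)$, $n\geq1$.

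Each $p$-derivative of $(H,s)$ solves the variational equation along the solution, with a source that is polynomial in derivatives of lower order. The operator in that equation differs from the limiting one by a term that tends to zero as a map from $\mathcal X^{7/8}$ to $\mathcal X$. Variation of constants, Gronwall's inequality and induction on the order show that each such derivative is $O(e^{\epsilon\theta})$ for every $\epsilon>0$.

The pure $\theta$-derivatives of $s$ are bounded by Lemma~\ref{lem:collar}, so the mixed derivatives are also $O(e^{\epsilon\theta})$. Finally, $t_\theta=s^2$ is bounded above and away from zero, and the chain rule gives the same bounds in the variables $(t,p)$. \qed

\end{document}
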